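# Regularized Policy Iteration beyond Finite Concentrability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study batch reinforcement learning in discounted problems whose Bellman operators preserve a Sobolev space of order $k$ in dimension $d$. Regularized policy iteration is known to converge at the rate $n^{-k/(2k+d)}$ if the $m$-step concentrability coefficients grow more slowly than $\gamma^{-m}$. We show that the smoothness assumption makes most of this condition unnecessary. The rate holds under exponential growth of any speed. It therefore needs no coverage assumption when the data come from episodes of a behavior policy that tries every action. The rate even survives growth of order $(m!)^\theta$ for $\theta<1+k/d$. This threshold is sharp: for every $\theta$, the minimax exponent is $\min\{k/(2k+d),\,k/(k+\theta d)\}$. One polynomial-time algorithm, which selects its own regularization coefficients, attains all these exponents.

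## 1 Introduction

A batch reinforcement learning (RL) algorithm fits value functions under the distribution $\nu$ of its data. The policy it returns is judged under other distributions, namely those reached from an initial distribution $\rho$. Analyses connect the two through the coefficients $c_{\rho,\nu}(m)$, which bound the density, relative to $\nu$, of any distribution reachable in $m$ steps [2; 15; 16].

Farahmand, Ghavamzadeh, Szepesvári and Mannor [8, Theorem 4] bounded the loss of regularized policy iteration in a Sobolev space by a multiple of $C_{\rho,\nu}^{1/2}(\log n/n)^{k/(2k+d)}$, where $C_{\rho,\nu}$ is a discounted sum of these coefficients. The exponent is that of nonparametric regression. However, the most natural source of data gives no control of $C_{\rho,\nu}$. Running a behavior policy that takes each action with probability at least $b$ only limits the growth of $c_{\rho,\nu}(m)$ to about $b^{-m}$, and this is not summable against $\gamma^m$ when $\gamma>b$. Cutting the sum off at a finite horizon leaves an exponent that tends to zero as $\gamma\to1$.

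In this paper we show that the smoothness assumption of [8] itself controls long-run distribution shift. If a policy visits a set often, it must already visit that set with comparable probability in its first few steps. This yields an error propagation theorem without $C_{\rho,\nu}$, which also applies to the algorithms of [8]. We then give a regularized evaluation procedure that retains the regression rate up to the largest possible factorial growth of the coefficients, and we prove lower bounds with matching exponents. The statements are in Section 5 and all proofs are in the appendix.

Later work weakened the coefficient but kept its boundedness as a hypothesis. Second moments of density ratios replace suprema in [10] and in the journal version [9], which also removes the logarithm. Pessimistic methods need coverage of only one policy [20], and smoothed coverage is considered in [11]. The optimal dependence on the horizon under bounded concentrability is determined in [19]. Chen and Qi [6] prove $L^2$ well-posedness of the Bellman equation for bounded transition densities. Xie and Jiang [21] make the opposite trade to ours: they drop closure under the Bellman operator and strengthen coverage. Online regret in Sobolev models, where the learner directs its own exploration, is studied in [12].

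The closest idea we know is due to Sekhari et al. [18]. For MDPs of finite rank, they use the Cayley–Hamilton theorem to extrapolate rewards from a few steps of random exploration. Our operators have infinite rank, and we use instead a determinant estimate from the analysis of Krylov methods [14]. To our knowledge, neither the regression rate without a coverage assumption nor the factorial threshold has appeared before.

## 2 Preliminaries

Consider an MDP with state space $\mathcal X$, a set $\mathcal A$ of $M\ge2$ actions, transition kernel $P$, mean reward $r$ and discount factor $\gamma\in(0,1)$. Let $\mathcal Z=\mathcal X\times\mathcal A$. All sets and functions are Borel.

**Assumption A1 (MDP Regularity)** The set $\mathcal X\subset\mathbb R^d$ is compact and the random rewards are bounded by $R_{\max}$. We choose units so that $R_{\max}=1-\gamma$, which puts all value functions in $[-1,1]$.

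Write $(Pv)(z)=\int v(y)P(dy|z)$. For a deterministic policy $\pi$, let $P^\pi Q=P\big(Q(\cdot,\pi(\cdot))\big)$ and $T^\pi Q=r+\gamma P^\pi Q$. The fixed point of $T^\pi$ is $Q^\pi$, and $Q^*,V^*$ are the optimal value functions. The symbol $\mathbb E^\pi_z$ refers to the process that starts at $(X_0,A_0)=z$ and then follows $\pi$. For a measure $\omega$, we write $\omega(f)$ for the integral of $f$ and $\|f\|_{q,\omega}$ for its $L^q(\omega)$ norm.

Fix an integer $k>d/2$ and put
$$\beta=d/k\in(0,2),\qquad p=2+\beta,\qquad\text{so that}\quad 1/p=k/(2k+d).$$
Let $\mathcal H$ consist of the functions on $\mathcal Z$ whose $M$ components are restrictions to $\mathcal X$ of elements of $\mathbb W^k(\mathbb R^d)$. This is a reproducing kernel Hilbert space. We scale its norm $J$ so that its kernel satisfies $K(z,z)\le1$, and hence $\|f\|_\infty\le J(f)$. By the theorem of Birman and Solomyak [4], the covering numbers of its unit ball in the supremum norm satisfy
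$$\log\mathcal N(\varepsilon)\le c\,\varepsilon^{-\beta}\qquad(\varepsilon>0).\tag{1}$$

The letter $c$ denotes positive constants that may change from line to line. They depend only on $k,d,M,\mathcal X,\gamma$, the exponent $q$, and the parameters $L,b,B,\theta$ introduced below.

## 3 Approximate Policy Evaluation

### 3.1 Full and One-Step Evaluation

Approximate policy iteration starts from $Q^{(-1)}=0$. For $i=0,\dots,N-1$, it takes $\pi_i$ greedy for $Q^{(i-1)}$ and computes a bounded function $Q^{(i)}$. It returns $\pi_N$, the greedy policy for $Q^{(N-1)}$. We consider two ways of measuring the evaluation errors:
$$e_i=Q^{(i)}-T^{\pi_i}Q^{(i)}\quad\text{(full)},\qquad e_i=Q^{(i)}-T^{\pi_i}Q^{(i-1)}\quad\text{(one-step)}.\tag{2}$$
The methods REG-BRM and REG-LSTD of [8] make the first kind small. Our algorithm, like fitted Q-iteration, makes the second kind small.

### 3.2 Concentrability

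Let $\nu$ be a distribution on $\mathcal X$ and $\rho$ a distribution on $\mathcal Z$. The performance norm of [8] corresponds to a $\rho$ with uniform actions. Define $c_{\rho,\nu}(m)$ as the least number such that the law of $X_m$ is at most $c_{\rho,\nu}(m)\,\nu$ when $(X_0,A_0)\sim\rho$ and later actions follow any sequence of deterministic policies. Following [2], set
$$C_{\rho,\nu}=(1-\gamma)^2\sum_{m\ge1}m\gamma^{m-1}c_{\rho,\nu}(m),\qquad C_\nu=\sup_z\Big\|\frac{dP(\cdot|z)}{d\nu}\Big\|_\infty .$$

Let $\pi_b$ be a behavior policy with $\pi_b(a|x)\ge b>0$, and let $\rho_{\mathcal X}$ be the state marginal of $\rho$. Replacing $\pi_b$ by another policy for $m$ steps multiplies probabilities by at most $b^{-m}$. We speak of *behavior data* in the following two cases.

- *Episodes.* The distribution $\nu$ is the law of $X_T$ when $\pi_b$ is run from $\rho_{\mathcal X}$ for an independent time $T$ with $\mathbb P(T=t)=(1-\vartheta)\vartheta^t$, where $0<\vartheta<1$. Then $c_{\rho,\nu}(m)\le(b\vartheta)^{-m}/(1-\vartheta)$.
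- *Stationary sampling.* The distribution $\nu$ is stationary for $\pi_b$ and $\rho_{\mathcal X}\le C_0\nu$, for instance $\rho_{\mathcal X}=\nu$. Then $c_{\rho,\nu}(m)\le C_0b^{-m}$.

## 4 A Regularized Policy Iteration Algorithm

Table 1 gives the outer loop.

```
Q^(-1) ← 0
for i = 0 to N−1 do
    π_i ← greedy policy for Q^(i−1)
    draw 2n_i fresh transitions (Z_t, R_t, X'_t)
    Y_t ← R_t + γ Q^(i−1)(X'_t, π_i(X'_t))
    Q^(i) ← PathFit({(Z_t, Y_t)}, δ/N)
end for
return π_N, the greedy policy for Q^(N−1)
```
*Table 1: Policy iteration with one-step regularized evaluation.*

The procedure PathFit receives $2n$ pairs and a confidence parameter $\delta\in(0,1)$. Put $\ell=100\log(4n/\delta)$, and let $[g]_\tau$ denote the truncation of $g$ to $[-\tau,\tau]$.

**Step 1: regularization path.** On the first $n$ pairs, compute
$$f_\lambda=\operatorname*{argmin}_{g\in\mathcal H}\Big[\frac1n\sum_{t\le n}(g(Z_t)-Y_t)^2+\lambda J^2(g)\Big],\qquad \lambda=2^i/n,\quad 0\le i\le\lceil\log_2n\rceil .$$
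Let $\mathcal C$ be the set of functions $[f_\lambda]_1$.

**Step 2: selection at each level.** The *levels* are the integers $j_0\le j\le j_1$ with $\ell\le2^j\le n$. If there are none, return zero. Let $|g|_j$ be the mean of the $2^j$ largest values of $|g(Z_t)|$ over $t>n$. Let $I_j(g)$ be their indices, with ties broken by index. Choose $g_j\in\mathcal C$ to minimize
$$S_j(g)=\max_{g'\in\mathcal C}\Big|2^{-j}\sum_{t\in I_j(g-g')}\operatorname{sign}\big((g-g')(Z_t)\big)\,\big(g(Z_t)-Y_t\big)\Big| .$$

**Step 3: combination.** With $\tau_j=|g_{j+1}-g_j|_j$, return
$$\hat f=\Big[g_{j_0}+\sum_{j_0\le j<j_1}[g_{j+1}-g_j]_{\tau_j}\Big]_1 .\tag{3}$$

The cost is dominated by $O(\log n)$ kernel ridge regressions. Nothing about $\nu$, $\rho$ or the Sobolev norm of the target has to be known.

The ingredients have precedents. Ma et al. [13] match $\lambda$ to a known amount of covariate shift, and Amortila et al. [1] bound the tail of a regression error above a prescribed level. Step 2 is a minimum-distance selection [7], and (3) imitates the dyadic decompositions of real interpolation theory [3].

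## 5 Theoretical Analysis of the Algorithm

**Assumption A2** (1) All transitions are independent, with $Z_t\sim\mu$, where $\mu(dx,a)=\nu(dx)\pi_b(a|x)$ and $\pi_b\ge b>0$.

(2) For some $L\ge1$, we have $J(r)\le L$ and $J(Pv)\le L\|v\|_\infty$ for every bounded $v$.

**Assumption A3 (Growth)** For some $B\ge1$ and $\theta\ge0$, we have $c_{\rho,\nu}(m)\le B^m(m!)^\theta$ for all $m\ge1$.

Assumptions A1 and A2(1) describe the sampling model of [8], with the bounds on the random rewards and on $\pi_b$ made explicit.

Assumption A2(2) follows from the closure assumption A2(4) of [8]. We use the form $J(T^\pi Q)\le L_R+\gamma L_PJ(Q)$ given in [9], which allows nonzero rewards. Since the evaluated policies are random, this is needed for all greedy policies, and every deterministic policy is greedy for the zero function. Taking $Q=0$ bounds $J(r)$. Next take $Q(x,a)=\mathbb I_{\{a=a_1\}}$, and let $\pi$ choose $a_1$ exactly on a set $S$. Then $P^\pi Q=P\mathbb I_S$, so $J(P\mathbb I_S)$ is bounded uniformly in $S$. Every $v$ with values in $[0,1]$ has the form $\sum_{i\ge1}2^{-i}\mathbb I_{S_i}$, and A2(2) follows.

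Assumption A3 holds with $\theta=0$ whenever $C_{\rho,\nu}<\infty$. By Section 3.2, it also holds with $\theta=0$ for behavior data in every MDP.

We bound the evaluation error first, then its propagation, and finally the loss of the returned policy.

**Theorem 1 (Policy Evaluation Error).** *Let $(Z_t,Y_t)_{t\le2n}$ be i.i.d. with $Z_t\sim\mu$ and $|Y_t|\le1$. Suppose that the regression function $f$ satisfies $J(f)\le2L$ and $\|f\|_\infty\le1$. With probability at least $1-\delta$, the output of PathFit satisfies*
$$\mu\big(|\hat f-f|>s\big)\le c\,\frac{s^{-p}+\ell s^{-2}}n\qquad\text{for all }s\in(0,2].\tag{4}$$
*On the same event, $\|\hat f-f\|_{q,\mu}\le c\,[\,n^{-1/p}+(\ell/n)^{1/q}\,]$ for every $q>2$.*

The next lemma is the central step. It involves neither $\nu$ nor $\rho$. Put $\bar\gamma=\sqrt\gamma$.

**Lemma 2 (Early Visits Control All Visits).** *Under A1 and A2(2) there is a constant $\Lambda\ge1$, depending only on $k,d,M,\mathcal X,L,\gamma$, with the following property. For every deterministic stationary policy $\pi$, every $g:\mathcal X\to[0,1]$, every $z$ and every $m\ge1$,*
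$$\sum_{t\ge1}\bar\gamma^{\,t-1}\,\mathbb E_z^\pi g(X_t)\le\Lambda^m\Big[\sum_{t=1}^m\mathbb E_z^\pi g(X_t)+(m!)^{-k/d}\Big].$$

**Theorem 3 (Error Propagation).** *Let A1–A3 hold and let $q>1+\theta d/k$. For either kind of error in (2), and however the functions $Q^{(i)}$ are produced,*
$$\|Q^*-Q^{\pi_N}\|_{q,\rho}\le c\sum_{l=0}^{N-1}\gamma^{l/2}\,\|e_{N-1-l}\|_{q,\mu}+\frac{2\gamma^N}{1-\gamma}.$$

When $\theta<k/d$, and in particular for behavior data, we may take $q=2$. Theorem 3 then replaces Lemma 3 of [8]. Consequently the $L^2$ residual bounds of [8; 9] give the same rate for the loss of those algorithms, without $C_{\rho,\nu}$. Theorem 1 lets us go up to larger $\theta$.

**Theorem 4 (Convergence Result).** *Let A1 and A2 hold, run the algorithm of Table 1, and put $\ell=100\log(4nN/\delta)$. With probability at least $1-\delta$, the following statements hold simultaneously for all $\rho$.*

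*(a) Suppose that A3 holds and $n\gamma^{(N-1-i)/2}\le n_i\le n$. For every $q>\max\{2,\,1+\theta d/k\}$,*
$$\|Q^*-Q^{\pi_N}\|_{2,\rho}\le\|Q^*-Q^{\pi_N}\|_{q,\rho}\le c\Big[n^{-\frac k{2k+d}}+\Big(\frac\ell n\Big)^{1/q}+\gamma^N\Big].$$

*(b) Suppose that $n_i=n$ and $2<q<p$. With $C=C_{\rho,\nu}$,*
$$\|Q^*-Q^{\pi_N}\|_{q,\rho}\le\frac{c}{(1-\gamma)^2}\Big[\Big(\frac Cn\Big)^{\frac k{2k+d}}+\Big(\frac{C\ell}n\Big)^{1/q}\Big]+\frac{2\gamma^N}{1-\gamma}.$$
*The same bound holds for $\|Q^*-Q^{\pi_N}\|_\infty$ with $C=C_\nu$. In this part, $c$ does not depend on $\gamma$, $B$ or $\theta$.*

**Theorem 5 (Lower Bound).** *Let $\mathcal X=[0,1]^d$, $M=2$, $b=1/2$ and $B\ge3$, and let $L$ exceed a constant depending on $k$ and $d$. Consider any algorithm that maps $n\ge3$ transitions to a stationary, possibly stochastic, policy $\hat\pi$. There is an instance satisfying A1–A3 on which*
$$\mathbb E\|Q^*-Q^{\hat\pi}\|_{1,\rho}\ge c\max\Big\{n^{-\frac k{2k+d}},\ n^{-\frac k{k+\theta d}-O(1/\log\log n)}\Big\}.$$
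*For each $1\le C\le n$, there is also an instance satisfying A1 and A2 with $C_{\rho,\nu}=C_\nu=C$ on which the expected loss is at least $c\,(C/n)^{k/(2k+d)}$.*

To compare the two theorems, take $\delta=1/n$, $N=\lceil\log n/(1-\gamma)\rceil$ and $n_i=\lceil n\gamma^{(N-1-i)/2}\rceil$. The algorithm then uses $O(n)$ transitions in total. We draw four conclusions.

1. If $\theta<1+k/d$, we can choose $q<p$, and the expected loss is $O(n^{-k/(2k+d)})$. This is optimal up to a constant. For $\theta\ge1+k/d$, letting $q$ decrease to $1+\theta d/k$ gives $n^{-k/(k+\theta d)+o(1)}$. The minimax exponent is therefore
$$\min\Big\{\frac k{2k+d},\ \frac k{k+\theta d}\Big\}.$$

2. Behavior data always give the regression rate. For $\gamma>1/2$, both $C_{\rho,\nu}$ and the density ratio of the optimal policy are unbounded over such instances with $L$ fixed. Under A3 with $k/d<\theta<1+k/d$, even the second moments of the density ratios are unbounded. Appendix A.6 gives the examples.

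3. When the coefficients of [8] are finite, part (b) improves the leading term of both inequalities in their Theorem 4. It removes the logarithm and replaces $C^{1/2}$ by the optimal power $C^{k/(2k+d)}$. For known $C$, this scaling appears in regression in [13] and can be obtained by applying [1] to a net. Our algorithm does not know $C$.

4. The constant in part (a) is large. The proof makes it exponential in a power of $LB/(1-\gamma)$. Appendix A.6 shows that exponential dependence on $L^{d/k}$ is unavoidable when $\gamma$ is close to one.

## 6 Conclusions and Future Work

Closure of a Sobolev space under the Bellman operators was introduced to control approximation error, but it also limits how far a policy can move from the data. As a result, random exploration gives the regression rate for every discount factor, and the rate persists for coefficient growth $(m!)^\theta$ with any $\theta<1+k/d$.

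Several questions remain. At and above this threshold, our upper and lower bounds differ by a factor $n^{o(1)}$. The best dependence of the constant on $L$ and $\gamma$ is unknown. The supremum-norm bound still requires $C_\nu<\infty$. Finally, we have kept independent sampling, and it would be useful to treat a single trajectory.

## Appendix: Proofs

### A.1 Singular Values

We use the following standard consequence of (1) twice.

**Lemma 6.** *Let $U$ be a linear map from $\mathcal H$ to a Hilbert space with $\|Uf\|\le\|f\|_\infty$. Then $U$ is compact, and its singular values satisfy $\sigma_j(U)\le c\,j^{-1/\beta}$.*

*Proof.* By (1), the image of the unit ball is covered by $\exp(c\varepsilon^{-\beta})$ balls of radius $\varepsilon$, so $U$ is compact. If $\sigma_j>0$, the image contains a $j$-dimensional ball of radius $\sigma_j$. By comparison of volumes, covering it with balls of radius $\sigma_j/2$ takes at least $2^j$ of them. Hence $j\log2\le c(\sigma_j/2)^{-\beta}$. □

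### A.2 Proof of Theorem 1

The constants in this proof depend only on $k,d,M,\mathcal X,L$, and on $q$ in the last step. Let $K_z=K(z,\cdot)$ and $\Sigma=\mathbb E\,K_Z\otimes K_Z$. Let $\Sigma_n$ be the empirical version of $\Sigma$ on the first half of the data. Besides the Hoeffding, Bernstein and Chernoff inequalities, we use two published facts.

- **(F1)** If $\lambda\ge9\log(n/\delta')/n$, then $\Sigma+\lambda\preceq2(\Sigma_n+\lambda)$ with probability at least $1-\delta'$ [17, Lemma 3.6]. The case $\lambda>\|\Sigma\|$, excluded there, is trivial.
- **(F2)** Let $F$ be a convex, $G$-Lipschitz function of independent variables, each lying in an interval of length 2. Then $F\le\mathbb EF+2G\sqrt{2\ell}$ with probability at least $1-e^{-\ell}$ [5, Theorem 6.10].

For a level $j$, put $u_j=2^j/n$ and $t_j=2^{-j/p}+(\ell2^{-j})^{1/2}\le2$. Define
$$\|g\|_{(u)}=\inf_{y\ge0}\big\{y+u^{-1}\mu\big((|g|-y)_+\big)\big\}.$$
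This is a seminorm and is monotone in $|g|$. Since $(|g|-y)_+\le g^2/(4y)$, it is at most $u^{-1/2}\|g\|_{2,\mu}$. The quantity $|g|_j$ is the same seminorm for $u=u_j$ and the empirical measure of the second half.

**Each level has a good candidate.** Fix $j$ and write $u=u_j$, $t=t_j$. Take $\lambda$ in the grid with $ut^2/4\le\lambda<ut^2/2$. Then $\lambda\ge\ell/(4n)$, so (F1) fails with probability at most $ne^{-\ell/36}$. Condition on first-half inputs for which it holds. With $\epsilon_i=Y_i-f(Z_i)$,
$$f_\lambda-f=-\lambda(\Sigma_n+\lambda)^{-1}f+\xi,\qquad \xi=(\Sigma_n+\lambda)^{-1}\frac1n\sum_{i\le n}\epsilon_iK_{Z_i}.$$
The first term has squared $L^2(\mu)$ norm at most $2\lambda^2\langle f,(\Sigma_n+\lambda)^{-1}f\rangle\le2\lambda J^2(f)$. Its seminorm $\|\cdot\|_{(u)}$ is therefore at most $ct$.

For the second term, let $h(z)=\langle K_z,(\Sigma+\lambda)^{-1}K_z\rangle$. The squared coefficients of the $\epsilon_i$ in $\xi(z)$ sum to at most $2h(z)/n$. Hence
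$$\mathbb P(|\xi(z)|>s)\le2\exp\big(-ns^2/(4h(z))\big).$$

We next bound the tail of $h$. Let $E=\{h>y\}$ have measure $v>0$, and let $\Sigma_E$ be the analogue of $\Sigma$ for $\mu(\cdot|E)$. Then $\Sigma\succeq v\Sigma_E$. Lemma 6, applied to the embedding into $L^2(\mu(\cdot|E))$, bounds the $i$th eigenvalue of $\Sigma_E$ by $c\,i^{-2/\beta}$. As $\beta<2$,
$$y\le\operatorname{tr}\big(\Sigma_E(v\Sigma_E+\lambda)^{-1}\big)\le\frac1v\int_0^\infty\frac{dx}{1+\lambda x^{2/\beta}/(cv)}\le\frac cv\Big(\frac\lambda v\Big)^{-\beta/2}.$$
Thus $\mu(h>y)\le c(\lambda^{-\beta/2}/y)^\kappa$, where $\kappa=2/(2-\beta)>1$.

Since $nut^p\ge1$, we have $\lambda^{-\beta/2}/n\le c\,u^{1/\kappa}t^2$. The identity $\mu(e^{-x/h})=\int_0^\infty e^{-w}\mu(h>x/w)\,dw$ now gives
$$\mathbb E\,\mu(|\xi|>s)\le c\Big(\frac{\lambda^{-\beta/2}}{ns^2}\Big)^\kappa\le c\,u\,(t/s)^{2\kappa}.$$
Integrating over $s>t$ shows that $\mathbb E\|\xi\|_{(u)}\le ct$.

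By (F1), $\|\xi\|_{2,\mu}^2\le\frac2n\sum_i\epsilon_i^2$. So $\|\xi\|_{(u)}$ is a convex function of $(\epsilon_i)$ with Lipschitz constant $(2\cdot2^{-j})^{1/2}$. By (F2), it is at most $ct$ except with probability $e^{-\ell}$. Truncation does not increase the error, so $g_j^\circ=[f_\lambda]_1$ satisfies $\|g_j^\circ-f\|_{(u)}\le ct$.

Now condition on the first half. There is $y\le ct$ such that $(|g_j^\circ-f|-y)_+$ has mean at most $cut$. By Bernstein's inequality, its empirical mean on the second half is at most $cut+c\ell/n$, except with probability $e^{-\ell}$. Since $\ell2^{-j}\le t$, we obtain $|g_j^\circ-f|_j\le ct_j$.

**The selected candidate is good.** Condition also on the second-half inputs. By Hoeffding's inequality, each signed average of the noise that occurs in $S_j$ has absolute value at most $(2\ell2^{-j})^{1/2}$, except with probability $2e^{-\ell}$. Then $S_j(g_j^\circ)\le ct_j$. Subtracting the two sums associated with the pair $g_j,g_j^\circ$ gives
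$$|g_j-g_j^\circ|_j\le S_j(g_j)+S_j(g_j^\circ)\le2S_j(g_j^\circ).$$
Since $|g|_j\le2|g|_{j+1}$, it follows that
$$|g_j-f|_j\le ct_j,\qquad\tau_j\le ct_j.\tag{5}$$

**Combining the levels.** Condition only on the first half, and let $D$ be a difference of two members of $\mathcal C\cup\{f\}$. Except with probability $e^{-\ell/4}$,
$$\mu(|D|>|D|_j)\le2u_j.\tag{6}$$
This is trivial if $2u_j\ge1$. Otherwise, choose $y$ with $\mu(|D|>y)\le2u_j\le\mu(|D|\ge y)$. By Chernoff's bound, except with probability $\exp(-2^j/4)$, at least $2^j$ second-half points have $|D|\ge y$. Then $|D|_j\ge y$, which gives (6).

There are at most $n$ levels and $2n$ candidates. All the failure probabilities above sum to at most $n^2e^{-\ell/36}+19n^3e^{-\ell/4}\le\delta$.

Fix a level $j$. By (6), outside a set of measure $2\sum_{i\le j}u_i\le4u_j$, no increment with index $i<j$ is truncated in (3), and $|g_j-f|\le|g_j-f|_j$. At such points, (5) and the geometric decay of $t_i$ give
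$$|\hat f-f|\le|g_j-f|_j+\sum_{i\ge j}\tau_i\le c_1t_j .$$
Given $s\in(0,2]$, take the least $j$ with $2^j\ge c_2(s^{-p}+\ell s^{-2})$, where $c_2\ge4$ is large enough that $c_1t_j\le s$. Then $2^j\ge\ell$. If $2^j\le n$, we get $\mu(|\hat f-f|>s)\le4\cdot2^j/n$. If $2^j>n$, this inequality is trivial. This proves (4).

Finally, let $q>2$ and $s_0=n^{-1/p}$. Then
$$\|\hat f-f\|_{q,\mu}^q\le s_0^q+\frac cn\int_{s_0}^2\big(s^{q-1-p}+\ell s^{q-3}\big)\,ds\le c\big(s_0^q+\ell/n\big).\qquad\square$$

### A.3 Proof of Lemma 2

View $U=P^\pi$ as an operator on $\mathcal H$. By A2(2), $J(Uf)\le L\|f\|_\infty$. Hence $\|U\|\le L$, and Lemma 6 gives $\sigma_j(U)\le cLj^{-k/d}$. Let $f_0=Pg$, so that $J(f_0)\le L$. Put
$$a_t=(U^tf_0)(z)=\mathbb E_z^\pi g(X_{t+1})\in[0,1],\qquad t\ge0 .$$

**An almost annihilating polynomial.** We claim that some real monic polynomial $\chi$ of degree $m$, with all roots of modulus at most $L$, satisfies
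$$J\big(\chi(U)f_0\big)\le L\prod_{j=1}^m\sigma_j(U)\le\varepsilon_m:=L(cL)^m(m!)^{-k/d}.\tag{7}$$
The argument is the determinant estimate of [14].

Suppose first that $f_0,\dots,U^mf_0$ are linearly dependent. Take the monic polynomial of least degree that annihilates $f_0$. Its roots are eigenvalues of $U$. Multiplying it by a power of the variable gives $\chi$.

Otherwise, orthonormalize these vectors in order to get $v_0,\dots,v_m$. The numbers $h_{ij}=\langle v_i,Uv_j\rangle$, for $j<m$, vanish when $i>j+1$. Let $\Pi$ be the orthogonal projection onto the span of $v_0,\dots,v_{m-1}$. Let $\chi$ be the characteristic polynomial of $U_m=\Pi U$ on that span. Its roots have modulus at most $\|U\|\le L$.

For $j\le m$ we have $\Pi U^jf_0=U_m^jf_0$. The Cayley–Hamilton theorem therefore gives $\Pi\chi(U)f_0=0$, and so
$$\chi(U)f_0=\langle v_m,U^mf_0\rangle\,v_m=J(f_0)\Big(\prod_{j<m}h_{j+1,j}\Big)v_m .$$
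The product is the determinant of the triangular matrix $(h_{i+1,j})_{0\le i,j<m}$. This matrix is obtained by composing $U$ with a contraction on each side, so its singular values are at most those of $U$. This proves (7).

**Summing the series.** Write $\chi(\zeta)=\sum_{i=0}^m\chi_i\zeta^{m-i}$. The bound on the roots gives $\sum_i|\chi_i|\le(1+L)^m$. Since $U$ does not increase the supremum norm, for every $t\ge m$,
$$\Big|\sum_{i=0}^m\chi_ia_{t-i}\Big|=\big|\big(U^{t-m}\chi(U)f_0\big)(z)\big|\le\varepsilon_m .$$
Let $F(x)=\sum_{t\ge0}a_tx^t$ for $0<x<1$. Multiply by $x^m\chi(1/x)=\sum_i\chi_ix^i$ and separate the powers below $m$ from the rest. This gives
$$|x^m\chi(1/x)|\,F(x)\le(1+L)^m\sum_{t<m}a_t+\frac{\varepsilon_m}{1-x}.$$

As $x$ ranges over $[\bar\gamma,(1+\bar\gamma)/2]$, the point $1/x$ covers an interval of length at least $(1-\bar\gamma)/(2\bar\gamma)$. By Chebyshev's theorem, a monic polynomial of degree $m$ reaches modulus at least $2(w/4)^m$ on any interval of length $w$. So some $x$ in this range has $|x^m\chi(1/x)|\ge((1-\bar\gamma)/8)^m$.

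The $a_t$ are nonnegative, so $F(\bar\gamma)\le F(x)$. Therefore
$$F(\bar\gamma)\le\Big(\frac8{1-\bar\gamma}\Big)^m\Big[(1+L)^m\sum_{t<m}a_t+\frac{2\varepsilon_m}{1-\bar\gamma}\Big].$$
The lemma follows with $\Lambda$ a multiple of $L^2/(1-\bar\gamma)^2$. □

### A.4 Proof of Theorem 3

For bounded $g\ge0$ on $\mathcal X$, define
$$\mathcal P_tg(z)=\sup\mathbb E_zg(X_t),\qquad\mathcal Wg(z)=\sup\sum_{t\ge1}\bar\gamma^{\,t-1}\mathbb E_zg(X_t),$$
where the suprema are over sequences of deterministic policies. By dynamic programming, each supremum is attained by one sequence for all $z$ at once. For $\mathcal W$ this sequence can be taken stationary. Both operators are monotone and sublinear, and $\mathcal P_tg\le\bar\gamma^{\,1-t}\mathcal Wg$.

**Indicators.** Fix $q_1$ with $1+\theta d/k<q_1<q$. We show that for every set $S$ and every $y>0$,
$$\rho(\mathcal W\mathbb I_S>y)\le c\,y^{-q_1}\nu(S).\tag{8}$$
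We may assume $y\le1/(1-\bar\gamma)$, since otherwise the event is empty. Let $\pi$ be a stationary policy attaining $\mathcal W\mathbb I_S$. Let $m\ge1$ be the least integer with $\Lambda^m(m!)^{-k/d}\le y/2$.

By Lemma 2, $\mathcal W\mathbb I_S(z)>y$ implies $\sum_{t=1}^m\mathbb P_z^\pi(X_t\in S)>y/(2\Lambda^m)$. Markov's inequality and A3 give
$$\rho(\mathcal W\mathbb I_S>y)\le2m(\Lambda B)^m(m!)^\theta\,\nu(S)/y .$$
Moreover, $y\le c\Lambda^{m-1}((m-1)!)^{-k/d}$. This follows from the minimality of $m$ when $m\ge2$, and from the assumed bound on $y$ when $m=1$. Hence
$$y^{q_1}\rho(\mathcal W\mathbb I_S>y)\le c\,m^{1+\theta}(\Lambda^{q_1}B)^m\,\big((m-1)!\big)^{\theta-(q_1-1)k/d}\,\nu(S).$$
The exponent of the factorial is negative, so the coefficient of $\nu(S)$ is bounded in $m$. This proves (8).

**General functions.** We follow Marcinkiewicz's interpolation argument. Given $y>0$, put $y_0=(1-\bar\gamma)y/2$ and $S_i=\{g>2^{i-1}y_0\}$. Then $g\le y_0+\sum_{i\ge1}2^iy_0\mathbb I_{S_i}$, and $\mathcal W$ maps the constant $y_0$ to $y/2$. So $\mathcal Wg>y$ implies $2^iy_0\mathcal W\mathbb I_{S_i}>y/(4i^2)$ for some $i$. By (8),
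$$\rho(\mathcal Wg>y)\le c\sum_{i\ge1}(i^22^i)^{q_1}\,\nu\big(g>2^{i-2}(1-\bar\gamma)y\big).$$
Integrate against $qy^{q-1}dy$. Since $\sum_i(i^22^i)^{q_1}2^{-iq}$ converges, we obtain
$$\|\mathcal Wg\|_{q,\rho}\le c\,\|g\|_{q,\nu}.\tag{9}$$

**The iterations.** Let $\bar e_i(x)=\max_a|e_i(x,a)|$. For both kinds of error,
$$0\le Q^*-Q^{\pi_N}\le2\sum_{l=0}^{N-1}\sum_{j\ge1}\gamma^{j+l}\,\mathcal P_{j+l}\bar e_{N-1-l}+\frac{2\gamma^N}{1-\gamma}.\tag{10}$$
This is the pointwise analysis of [2; 15; 16], which we recall.

For one-step errors, let $E_i(x)=\max_a|Q^{(i)}-Q^*|(x,a)$. Then $E_{-1}\le1$ and
$$E_i(x)\le\bar e_i(x)+\gamma\max_a(PE_{i-1})(x,a).$$
Since $\pi_N$ is greedy for $Q^{(N-1)}$,
$$(Q^*-Q^{\pi_N})(z)=\sum_{j\ge1}\gamma^j\,\mathbb E_z^{\pi_N}\big[V^*(X_j)-Q^*(X_j,A_j)\big]\le2\sum_{j\ge1}\gamma^j\,\mathbb E^{\pi_N}_zE_{N-1}(X_j).$$
Unrolling the recursion for $E_{N-1}$ gives (10).

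For full errors, $Q^{(i)}-Q^{\pi_i}=(I-\gamma P^{\pi_i})^{-1}e_i$. Greediness of $\pi_{i+1}$ gives $Q^{(i)}-Q^{\pi_{i+1}}\le(I-\gamma P^{\pi_{i+1}})^{-1}e_i$. It also gives $T^{\pi^*}Q^{(i)}\le T^{\pi_{i+1}}Q^{(i)}$ for an optimal policy $\pi^*$. Consequently
$$\begin{aligned}Q^*-Q^{\pi_{i+1}}&\le\gamma P^{\pi^*}(Q^*-Q^{(i)})+\gamma P^{\pi_{i+1}}(Q^{(i)}-Q^{\pi_{i+1}})\\&\le\gamma P^{\pi^*}(Q^*-Q^{\pi_i})+\gamma\big[P^{\pi^*}(I-\gamma P^{\pi_i})^{-1}+P^{\pi_{i+1}}(I-\gamma P^{\pi_{i+1}})^{-1}\big]|e_i| .\end{aligned}$$
Unrolling this and expanding the inverses as series gives (10).

Now use $\gamma^{j+l}\mathcal P_{j+l}\le\gamma^{(j+l)/2}\mathcal W$ in (10) and sum over $j$. The theorem follows from (9) and $\|\bar e_i\|_{q,\nu}^q\le\|e_i\|_{q,\mu}^q/b$. □

### A.5 Proof of Theorem 4

Conditionally on the earlier batches, the responses at iteration $i$ lie in $[-1,1]$. Their regression function is $T^{\pi_i}Q^{(i-1)}$. It is bounded by one, and its norm is at most $2L$ by A2(2). With probability at least $1-\delta$, Theorem 1 therefore applies to all $N$ one-step errors. This event does not depend on $\rho$.

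(a) Since $1/p$ and $1/q$ are below $1/2$, the condition on the batch sizes gives
$$\|e_{N-1-l}\|_{q,\mu}\le c\,\gamma^{-l/4}\big[n^{-1/p}+(\ell/n)^{1/q}\big].$$
Substitute this in Theorem 3 and sum the geometric series.

(b) We have $\nu(\bar e_i>s)\le\mu(|e_i|>s)/b$. For $2<q<p$ and $s>0$, integrating (4) gives
$$\nu\big((\bar e_i^{\,q}-s^q)_+\big)\le c\,(s^{q-p}+\ell)/n .$$
By Jensen's inequality and the definition of $c_{\rho,\nu}(m)$,
$$\|\mathcal P_m\bar e_i\|_{q,\rho}^q\le s^q+c\,c_{\rho,\nu}(m)\,(s^{q-p}+\ell)/n .$$
Apply Jensen's inequality to the double sum in (10) with the weights $(1-\gamma)^2\gamma^{j+l-1}$. These sum to at most one, and at most $m$ pairs have $j+l=m$. The $L^q(\rho)$ norm of the first term in (10) is thus at most
$$\frac{2\gamma}{(1-\gamma)^2}\Big[s^q+c\,C_{\rho,\nu}\,\frac{s^{q-p}+\ell}n\Big]^{1/q}.$$
Take $s=(C_{\rho,\nu}/n)^{1/p}$. For the supremum norm, apply the result to each point mass $\rho=\delta_z$, for which $C_{\rho,\nu}\le C_\nu$. □

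### A.6 Proof of Theorem 5, and Examples

Given $D\ge1$, divide $[0,1]^d$ into $\lceil D^{1/d}\rceil^d$ equal cubes. Inside $D$ of them, place rescaled copies $\psi_1,\dots,\psi_D$ of a fixed smooth bump with values in $[0,1]$, such that $\psi_i=1$ at the center $x_i$ of its cube. All the bumps vanish at the corner $x_0=0$. Their supports are disjoint, so
$$\Big\|\sum_iw_i\psi_i\Big\|_{\mathbb W^k}\le c\,D^{k/d}\max_i|w_i|,\tag{11}$$
where $c$ depends only on $k$ and $d$.

**The regression term.** Let $1\le C\le n$ and $D=\lceil(n/C)^{d/(2k+d)}\rceil$. Let $\omega$ be uniform on $\{x_1,\dots,x_D\}$. Set $P(\cdot|z)=\omega$ for all $z$, and $\nu=\omega/C+(1-1/C)\delta_{x_0}$. Then all the concentrability coefficients equal $C$.

Put $\eta=D^{-k/d}/2$. For $\sigma\in\{\pm1\}^D$, let the rewards take the values $\pm(1-\gamma)$, with means
$$r(\cdot,a_1)=(1-\gamma)\eta\sum_i\sigma_i\psi_i,\qquad r(\cdot,a_2)=0.$$
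Assumption A2(2) holds by (11). The function $Q^*-Q^{\hat\pi}$ is constant. It equals $\gamma\eta$ times the average over $i$ of the probability that $\hat\pi$ takes the wrong action at $x_i$.

Flipping one sign changes the law of the data by a Kullback–Leibler divergence of
$$\frac n{2CD}\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{3n\eta^2}{2CD}\le\frac38 .$$
By Pinsker's inequality, the total variation distance is below $1/2$. Averaged over $\sigma$, the wrong action therefore has expected probability at least $1/4$ at each $x_i$, as in Assouad's lemma. So for some $\sigma$ the expected loss is at least $\gamma\eta/4\ge c(C/n)^{k/(2k+d)}$. For $C=1$ these instances satisfy A3.

**The factorial term.** Take $D=m\ge2$ and $w=m^{-k/d}$. For both actions, let
$$P(\cdot|x,a)=\sum_{i=1}^{m-1}w\psi_i(x)\,\delta_{x_{i+1}}+\Big(1-\sum_{i=1}^{m-1}w\psi_i(x)\Big)\delta_{x_0}.$$
For $\sigma=\pm1$, use the deterministic rewards $r(\cdot,a_1)=-r(\cdot,a_2)=\sigma(1-\gamma)w\psi_m$. Since
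$$Pv=v(x_0)+w\sum_{i=1}^{m-1}\big(v(x_{i+1})-v(x_0)\big)\psi_i,$$
the estimate (11) gives A2(2) with $L$ independent of $m$.

Let $\rho=\delta_{(x_1,a_1)}$. For $t<m$, the state $X_t$ equals $x_{t+1}$ with probability $w^t$. In all other cases it equals $x_0$. Put
$$\nu(x_{t+1})=w^t\,3^{-t}(t!)^{-\theta}\qquad(1\le t<m),$$
and place the remaining mass, which is at least $1/2$, on $x_0$. Then A3 holds with $B=3$.

Choose the least $m\ge2$ for which $\nu(x_m)\le1/(2n)$. Since $\log(1/\nu(x_m))=(k/d+\theta)\,m\log m+O(m)$, we have
$$(k/d+\theta)\,m\log m=\log n+O(m),\qquad m=O(\log n/\log\log n).$$
With probability at least $1/2$, no transition starts at $x_m$. On this event the data have the same law for both signs. The values of any fixed policy under the two signs sum to zero, whereas $Q^*(x_1,a_1)=(1-\gamma)\gamma^{m-1}w^m$ for both. For one of the signs, the expected loss is therefore at least
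$$\tfrac12(1-\gamma)\gamma^{m-1}w^m=n^{-\frac k{k+\theta d}}\,e^{-O(m)}.\qquad\square$$

**Examples for Section 5.** In the last construction, every policy has discounted occupancy $(1-\gamma)(\gamma w)^{m-1}$ at $x_m$. Its square divided by $\nu(x_m)$ is $\exp\big((\theta-k/d)\,m\log m+O(m)\big)$. The second moment of the density ratio is thus unbounded in $m$ when $\theta>k/d$.

Now modify the chain so that action $a_2$ always leads to $x_0$, and let $\nu$ come from episodes of the uniform policy. Then $\nu(x_m)\le(w/2)^{m-1}$, while the optimal policy reaches $x_m$ with probability $w^{m-1}$. So $C_{\rho,\nu}$ and the discounted density ratio of the optimal policy are both at least $c(2\gamma)^m$, although $L$ and $B$ do not depend on $m$.

Finally, take $w=1$ in this modified chain, so that $L=O(m^{k/d})$. With $n=2^{m-2}$, the two-sign argument gives an expected loss of at least $(1-\gamma)\gamma^{m-1}/2$. A bound of the form $c\,n^{-k/(2k+d)}$ then forces $c$ to be exponential in $L^{d/k}$ whenever $\gamma>2^{-k/(2k+d)}$.
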